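# Mean, Median or Zero: Sparse Shrunk Additive Models of Growing Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse shrunk additive model (SSAM) is a Lasso over kernels attached to every training point and every set of $k$ features. Its theory treats the interaction order $k$ as a constant. We ask what SSAM estimates when $k\sim\beta\log m$, where $m$ is the sample size, and most features are irrelevant. Although the loss is quadratic, the answer is not always the regression function. For a Gaussian kernel of fixed bandwidth we find two explicit thresholds $\beta_-<\beta_+$. The minimum $\ell_1$-norm interpolant converges to the conditional **mean** below $\beta_-$, to the conditional **median** between the thresholds, and to **zero** above $\beta_+$. In the middle range, a positive penalty yields Huber regression with an explicit cutoff. No smoothness of the target is needed, and only the first range requires a noise condition.

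## 1. Introduction

Additive models with interactions lie between linear regression and fully nonparametric regression. Kandasamy & Yu (2016) proposed SALSA, which sums kernels over all sets of $k$ features, and argued that $k$ should increase with the amount of data. Liu, Chen & Huang (2020) introduced its sparse version, SSAM. It assigns one coefficient to each pair of a sample and a feature set, and penalizes the $\ell_1$ norm of these coefficients. They proved convergence to the regression function for fixed $k$ and a fixed number of features.

This leaves a basic question: *what does SSAM estimate if its order grows with the sample size?* One might expect a single transition, from learning to memorizing. We show that there is a third behavior in between, in which the method generalizes but estimates something else.

The reason is that the mean and the second moment of a product kernel decay at different exponential rates in $k$. The mean determines the $\ell_1$ cost of the signal. The second moment determines how noise is best fitted. When it exceeds $1/m$, each kernel makes small contributions at many training points, and a residual costs a multiple of its $\ell_2$ norm. When it falls below $1/m$, each kernel memorizes a few points, and a residual costs a multiple of its $\ell_1$ norm. The signal is still affordable, so the method performs least absolute deviation regression.

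The contributions are as follows.

- We determine the limit of SSAM as a function of the order and the penalty, including zero penalty, and locate both transitions.
- We show that in the middle range the squared loss is replaced by a Huber loss, whose cutoff we compute with its constant. This holds for any bounded response.
- We prove that in the first range SSAM is consistent even when it interpolates noisy data. The dictionary here is non-Gaussian, strongly dependent, and built from the sample.

## 2. Sparse Shrunk Additive Models of Growing Order

Let $(x_i,y_i)_{i=1}^m$ be independent samples from a law $\rho$ on $I^n\times[-1,1]$, where $I$ is a compact interval. Write $f_\rho(x)=\mathbb E[y|x]$ and $\varepsilon=y-f_\rho(x)$. Population and sample averages are denoted by $P$ and $P_m$, with $L^2$ norms $\|\cdot\|_\rho$ and $\|\cdot\|_m$. We use $P_m$, $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$ for vectors in $\mathbb R^m$ as well. The norm $\|\cdot\|_1$ is not normalized.

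### 2.1. The estimator

Fix $\mu>0$ and let $\kappa(u,x)=e^{-(u-x)^2/2\mu^2}$. An *atom* is a pair $a=(S,u)$, where $S$ is one of the $d=\binom nk$ sets of $k$ features and $u\in I^S$. It defines
$$K_a(x)=\prod_{j\in S}\kappa(u_j,x_j).$$
A *sample atom* has $u=x_{t,S}$ for some $t\le m$. Let $\mathbf K$ be the $m\times md$ matrix of sample atoms evaluated on the sample. SSAM returns $\hat f=\sum_a\hat\alpha_aK_a$, where
$$\hat\alpha\in\arg\min_\alpha\ \|y-\mathbf K\alpha\|_m^2+\lambda\|\alpha\|_1. \tag{1}$$
For $\lambda=0$, we minimize $\|\alpha\|_1$ subject to $\mathbf K\alpha=y$. This is feasible with probability tending to one (Lemma 1). Ties are broken by least Euclidean norm, a rule used only in Theorem 1.

### 2.2. The relevant scales

For $q=1,2$, put $c_q(u)=\int\kappa(u,x)^q\,d\nu(x)$ and $c_q=\max_{u\in I}c_q(u)$, where $\nu$ is the common law of the features. When $\nu$ has a density, $0<c_2<c_1<1$, and there is $b\in(0,1)$ such that
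$$c_1(u)^2\le(1-b)c_2(u)\qquad(u\in I). \tag{2}$$
The functions $c_q(\cdot)$ are analytic and vanish at infinity, so they are not constant on any interval. Define
$$v=c_2^k,\qquad L=\log d,\qquad \omega=\sqrt{\frac{2vL}{m}},\qquad M=\frac{2\log n}{\log k}.$$
Every atom has $PK_a\le c_1^k$ and $PK_a^2\le v$. In the first range, $\omega$ will be the largest correlation of an atom with noise of unit variance. The quantity $M$ will be the number of points that one atom can memorize.

### 2.3. Comparisons with related methods

Kernel regression with an $\ell_1$ coefficient penalty was analyzed by Shi et al. (2011; 2019) and, in the additive setting, by Liu et al. (2020). These works fix the dimension and use a positive penalty, and the limit is always $f_\rho$.

For minimum $\ell_1$-norm interpolation, Koehler et al. (2021) and Wang et al. (2022) proved consistency with Gaussian features; see also Kur & Pathak (2026). Chinot et al. (2022) allow heavier tails and obtain errors of the order of the noise. Recent work relaxes Gaussianity in linear models for various norms (Kur & Bizeul, 2026; Barzilai & Shamir, 2026; Adamczak et al., 2026). To our knowledge, none of these results covers a dictionary of sample-centered kernels or exhibits a transition from the mean to the median.

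Two known ideas underlie the middle range. High-dimensional or spiked kernels create an implicit ridge penalty (El Karoui, 2010; Liang & Rakhlin, 2020; Haas et al., 2023). Also, adding one $\ell_1$-penalized variable per observation turns least squares into Huber regression (Gannaz, 2007; She & Owen, 2011). We show that the atoms of SSAM act as these variables, at price $1/M$ each.

## 3. Theoretical Analysis

**Assumption 1.** *The features are independent with a common law $\nu$, whose density on $I$ is bounded above and away from zero. For a fixed set $A$ of $s$ features, $(x_A,y)$ has a fixed law and is independent of the other features. As $m\to\infty$, we have $k\asymp\log m$ and $m^\gamma\le n\le m^{\gamma'}$ for fixed $2<\gamma\le\gamma'$.*

This assumption holds throughout. It gives $L\sim k\log n\asymp\log^2m$ and $M\to\infty$. The next assumption is used only in Theorem 1.

**Assumption 2.** *$\mathbb E[\varepsilon^2|x]=\sigma^2>0$ is constant. The conditional density $p(y|x)$ is absolutely continuous in $y\in\mathbb R$. Each conditional moment of its score $\zeta=-\partial_y\log p(y|x)$ is bounded uniformly in $x$.*

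**Definition 1.** *Let $\pi$ denote clipping to $[-1,1]$. The Huber loss with cutoff $\Lambda$ is*
$$H_\Lambda(r)=\min_{e\in\mathbb R}\Big\{\frac{(r-e)^2}{2\Lambda}+|e|\Big\},\qquad H_0(r)=|r|.$$
*Put $\mathcal R_\Lambda(f)=PH_\Lambda(y-f)$, and let $\mathcal R_\Lambda^*$ be its minimum over measurable $f$.*

The minimizers of $\mathcal R_0$ are the conditional medians. Since $|y|\le1$, the minimizer of $\mathcal R_2$ is $f_\rho$. All limits of random quantities below are in probability.

**Theorem 1 (mean).** *Suppose that Assumption 2 holds and $mv\ge m^{\delta_0}$ for some $\delta_0>0$. For every sequence $0\le\lambda=o(c_1^k)$,*
$$\|\pi(\hat f)-f_\rho\|_\rho\to0,\qquad \omega\|\hat\alpha\|_1=\Big(\sigma-\frac{\lambda}{2\omega}\Big)_++o_P(1).$$

**Theorem 2 (median and Huber).** *Suppose that $mv\log^3m\to0$ and $mc_1^k/M\to\infty$. Let $0\le\lambda=o(c_1^k)$ and*
$$\min\Big\{\frac{\lambda m}{2M},\,2\Big\}\to\Lambda.$$
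*Then $\mathcal R_\Lambda(\pi(\hat f))\to\mathcal R_\Lambda^*$. If $\mathcal R_\Lambda$ has an almost everywhere unique minimizer $g$, then $\|\pi(\hat f)-g\|_\rho\to0$. For $\lambda=0$, also $(M/m)\|\hat\alpha\|_1\to\mathcal R_0^*$.*

**Theorem 3 (zero).** *If $mc_1^k/M\to0$ or $\lambda/c_1^k\to\infty$, then $P|\hat f|\to0$.*

For $k\sim\beta\log m$, the thresholds are therefore
$$\beta_-=\frac1{\log(1/c_2)}<\beta_+=\frac1{\log(1/c_1)}.$$

*Table 1. The limit of SSAM. The first row uses Assumption 2.*

| Order | $0\le\lambda\ll M/m$ | $\lambda\sim2\Lambda M/m$, $0<\Lambda<2$ | $4M/m\le\lambda\ll c_1^k$ | $\lambda\gg c_1^k$ |
|---|---|---|---|---|
| $0<\beta<\beta_-$ | mean | mean | mean | zero |
| $\beta_-<\beta<\beta_+$ | median | Huber, cutoff $\Lambda$ | mean | zero |
| $\beta>\beta_+$ | zero | zero | empty range | zero |

- The middle range is nonempty for every bandwidth and every admissible $\nu$.
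- The upper transition is sharp to within a bounded change of $k$. It occurs at $k=\log(m/M)/\log(1/c_1)$.
- The theorems identify limits and do not give rates. They leave open the boundary case $\beta=\beta_-$.

## 4. Proofs

We first bound the $\ell_1$ cost of representing a vector, then prove Theorems 2 and 3, and finally Theorem 1. Constants $C$ do not depend on $m$. We use the following facts.

**(F1)** *Bernstein's inequality.* If $|h|\le B$, then $|(P_m-P)h|\le\sqrt{2\xi Ph^2/m}+2B\xi/m$ with probability at least $1-2e^{-\xi}$.

**(F2)** For independent centered $Y_i$ and $1\le q\le2$, $\mathbb E|\sum Y_i|^q\le2\sum\mathbb E|Y_i|^q$ (von Bahr & Esseen, 1965).

**(F3)** *Maurey's lemma* (Pisier, 1981). In a Hilbert space, the absolutely convex hull of $Q$ vectors of norm at most $R$ has a $\delta$-net of size at most $(2Q+1)^{\lceil R^2/\delta^2\rceil}$.

**(F4)** Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be obtained by resampling the $i$th. If $\sum_i\mathbb E'(Z^{(i)}-Z)_+^2\le V$, where $\mathbb E'$ averages over the resampling, then $\mathbb P(Z<\mathbb EZ-\xi)\le e^{-\xi^2/4V}$ (Boucheron et al., 2003).

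Let $a^\circ$ and $a^\bullet$ be obtained by rounding the center of $a$ to grids of mesh $k^{-3}$ and $m^{-2}$, respectively. There are $e^{(1+o(1))L}$ coarse atoms and $e^{O(L)}$ fine atoms. Since $\log\kappa$ is Lipschitz on $I^2$,
$$|K_a-K_{a^\circ}|\le Ck^{-2}K_{a^\circ},\qquad |K_a-K_{a^\bullet}|\le Ckm^{-2}K_a. \tag{3}$$

### 4.1. The cost of representing a vector

Put $\|z\|_{\mathbf K}=\min\{\|\alpha\|_1:\mathbf K\alpha=z\}$. For every $\lambda\ge0$, we have $\|\hat\alpha\|_1\le\|y\|_{\mathbf K}$.

Divide the irrelevant features into $k$ disjoint blocks of size $N=\lfloor(n-s)/k\rfloor$, discarding any remainder. Then $\log N\sim\log n$ and $m^{1+o(1)}N^{-1/2}\to0$.

**Lemma 1.** *There is an event $\Omega$, depending only on the features and with $\mathbb P(\Omega)\to1$, on which $\|z\|_{\mathbf K}\le3\|z\|_1$ for all $z$.*

*Proof.* Let $\Phi_{it}=d^{-1}\sum_S\prod_{j\in S}\kappa(x_{tj},x_{ij})$. The diagonal entries equal one. Each other entry is a $[0,1]$-valued U-statistic of order $k$, with a common mean $\bar c\le c_1^k$. By Hoeffding's (1963) inequality, these entries all lie within $N^{-1/2}\log m$ of $\bar c$ with probability at least $1-2m^2e^{-2\log^2m}$. Call this event $\Omega$.

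In the $\ell_1$ operator norm, $\Phi$ is then within $o(1)$ of $(1-\bar c)\mathrm{Id}+\bar c\mathbf 1\mathbf 1^T$, whose inverse has norm at most $2/(1-\bar c)$. Hence $\|\Phi^{-1}\|_{1\to1}\le3$ for large $m$. Each column of $\Phi$ is an average of columns of $\mathbf K$. ∎

From now on we work on $\Omega$. Let $\mathcal D=(x_{i,A},y_i)_{i\le m}$. The symbol $\Delta$ denotes nonnegative random variables with $\mathbb E[\Delta|\mathcal D]\to0$ uniformly.

The next lemma weights atoms by a likelihood ratio, in the spirit of soft covering (Wyner, 1975).

**Lemma 2.** *Fix $\mathcal D$ and $t\le m$. Let $Q$ be a law on $m\times k$ arrays $\xi$, with density $W$ relative to $\nu^{mk}$. Let $W_T$ be the marginal density of the columns in $T$. With expectations under $\nu^{mk}$, suppose that*

*(a) for each fixed $j$, $\mathbb EW_T^2\le m^{o(1)}$ whenever $|T|=j$;*

*(b) for fixed $q\in(1,2]$ and $\eta>0$, $\mathbb EW_T^q\le N^{(q-1)(1-\eta)|T|}$ for all $T$.*

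*Then the vector $z_i=\mathbb E_Q\prod_l\kappa(\xi_{tl},\xi_{il})$ satisfies $\|z\|_{\mathbf K}\le1+\Delta$. The same holds with $k-s$ columns if $z_i$ is multiplied by $\prod_{j\in A}\kappa(x_{tj},x_{ij})$.*

*Proof.* For each $S$ containing one feature from each block, let $X_S$ be its data array. Give the atom $(S,x_{t,S})$ the coefficient $N^{-k}W(X_S)$. Then $\|\alpha\|_1$ and each $(\mathbf K\alpha)_i$ have the form
$$U=N^{-k}\sum_SF(X_S),\qquad 0\le F\le W,$$
with expectations $1$ and $z_i$, respectively.

Take the Hoeffding decomposition $F-\mathbb EF=\sum_{T\ne\emptyset}F^T$ over columns. For $|T|=j$ and $1\le p\le2$, we have $\|F^T\|_{L^p}\le2^j\|W_T\|_{L^p}$. The function $F^T$ is centered in each of its columns given the others. Applying (F2) conditionally, once per block in $T$, bounds the $L^p$ norm of its contribution to $U$ by
$$4^jN^{-j(1-1/p)}\|W_T\|_{L^p}.$$
Use $p=2$ for $j\le J$ and $p=q$ for $j>J$. For a sufficiently large constant $J$,
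$$\mathbb E|U-\mathbb EU|\le m^{o(1)}N^{-1/2}+\sum_{j>J}\big(4kN^{-\eta(1-1/q)}\big)^j\le m^{o(1)}N^{-1/2}.$$
Thus $\|\alpha\|_1\le1+\Delta$ and $\|\mathbf K\alpha-z\|_1\le\Delta$. Lemma 1 corrects the error. For the variant, use $k-s$ blocks and adjoin $A$ to every $S$. ∎

**Lemma 3 (cost of the signal).** *Let $g:I^s\to[-1,1]$ be measurable and let $R_m\to\infty$. There is a $\mathcal D$-measurable vector $g_m\in[-2,2]^m$ with $\|g_m-g\|_m\to0$ and $\|g_m\|_{\mathbf K}=O_P(R_mc_1^{-k})$. Moreover, $\|\mathbf 1\|_{\mathbf K}\le(C+\Delta)c_1^{-k}$.*

*Proof.* Let $U\subset I$ be an interval of length $k^{-2}$ containing a maximizer of $c_1(\cdot)$. Let $Q$ be the product law conditioned on all entries of row $t$ lying in $U$. Then $W_T\le(Ck^2)^{|T|}$, so Lemma 2 applies.

With $k-s$ columns, it gives $z=hG_t+(1-h)e_t$, where $h\sim c_1^{k-s}$ and $(G_t)_i=\prod_{j\in A}\kappa(x_{tj},x_{ij})$. Since $\|e_t\|_{\mathbf K}\le3$, we obtain $\|G_t\|_{\mathbf K}\le(C+\Delta)c_1^{-k}$. With $k$ columns we get the same bound for $\mathbf 1$.

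Finite Gaussian sums with centers in $I^s$ are dense in $C(I^s)$ (Steinwart, 2001). Choose one that is bounded by $3/2$ and within $\eta$ of $g$ in $L^2$. Moving each center to the nearest $x_{t,A}$ changes it uniformly by $o_P(1)$. The resulting vector costs $O_P(c_1^{-k})$; replace it by zero if it leaves $[-2,2]^m$. Finally, let $\eta\to0$ sufficiently slowly. ∎

**Proposition 1 (two costs of noise).** *For every $\mathcal D$-measurable $r\in[-3,3]^m$,*
$$(M/m)\|r\|_{\mathbf K}\le P_m|r|+\Delta. \tag{4}$$
*If $mv\ge m^{\delta_0}$, then also*
$$\omega\|r\|_{\mathbf K}\le\|r\|_m+\Delta. \tag{5}$$

*Proof.* In both parts we fix a small $\eta>0$ and let it tend to zero slowly at the end.

*Proof of (4).* Treat the positive and negative parts of $r$ separately. A part with $\ell_1$ norm at most $\sqrt m$ is negligible by Lemma 1. It therefore suffices to prove $\|p\|_{\mathbf K}\le(1+\Delta)/M$ for probability vectors with $\|p\|_\infty\le3m^{-1/2}$.

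Choose an interval $U\subset I$ of length $k^{-1/2}/\log k$ on which $c_1(u)\le c_0$, for a constant $c_0<c_1$. Let $J$ be the set of indices obtained in $M'=\lfloor(1-\eta)M\rfloor$ independent draws from $p$. Define $Q$ by drawing $J$ and then conditioning all entries in the rows $J\cup\{t\}$ to lie in $U$.

Since $\nu(U)=k^{-1/2-o(1)}$, for $|T|=j$ we have
$$\mathbb EW_T^2\le\sup W_T\le\nu(U)^{-j(M'+1)}\le N^{(1-\eta/2)j}.$$
This gives (b). If $J'$ is an independent copy of $J$, then
$$\mathbb EW_T^2\le\mathbb E\,\nu(U)^{-j(1+|J\cap J'|)}\le\nu(U)^{-j}\big(1+\nu(U)^{-j}M\|p\|_\infty\big)^M,$$
which gives (a).

The kernel between two conditioned rows has mean $h_1\ge e^{-1/(2\mu^2\log^2k)}\to1$. Between a conditioned and an unconditioned row it has mean $h_0\le c_0^k$. Also $\mathbb P(i\in J)=M'p_i+O(M^2p_i^2)$. Up to an $\ell_1$ error $o(1)$, the vector of Lemma 2 is therefore
$$h_0\mathbf 1+(h_1-h_0)M'p+(1-h_0)e_t.$$
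Averaging over $t$ with weights $p_t$ gives $h_0\mathbf 1+(1+o(1))M'p$, at cost $1+\Delta$. By Lemma 3, $h_0\|\mathbf 1\|_{\mathbf K}\le\Delta$. This proves (4).

*Proof of (5).* Now let $U\subset I$ have length $k^{-2}$ and contain a maximizer of $c_2(\cdot)$. For $u\in U^k$, the product kernel $K_u$ has variance $(1+o(1))v$, by (2). Put
$$\psi_u=\frac{K_u-PK_u}{\operatorname{Var}K_u},\qquad\theta=\frac{(1-\eta)\omega}{\|r\|_m+\eta}.$$
Take $t=1$. Under $Q^\pm$, row 1 is a vector $u$ drawn from $\nu^k$ conditioned on $U^k$. Given $u$, the other rows are independent with densities $1\pm\theta r_i\psi_u$. These perturbations are uniformly $O(\omega/v)=o(1)$.

Let $|T|=j$. By (2), $\mathbb E(\mathbb E[\psi_u|x_T])^2\le(1+o(1))(1-b)^{k-j}/v$. For a centered, uniformly small variable $Y$,
$$\log\mathbb E(1+Y)^q\le(1+o(1))\tfrac12q(q-1)\mathbb EY^2.$$
Apply Jensen's inequality to the coordinates of $u$ outside $T$, and multiply over the rows. This gives
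$$\frac{\log\mathbb EW_T^q}{q-1}\le j\log(Ck^2)+(1+o(1))\,q(1-\eta)^2L(1-b)^{k-j}.$$
Taking $q=2$ proves (a). For large $k$ we have $(1-b)^{k-j}\le j/k$ at $j=1$ and $j=k$, and hence in between by convexity. Since $L/k\sim\log N$, taking $q=1+\eta$ proves (b) with $\eta/2$.

The two vectors of Lemma 2 satisfy $(z^+-z^-)/2=\theta(r-r_1e_1)$. Hence $\|r\|_{\mathbf K}\le(1+\Delta)/\theta+9$, which proves (5). ∎

### 4.2. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Put $\tau=\log^{-3}m$. Split each atom into $K_a^{\rm lo}=\min(K_a,\tau)$ and $K_a^{\rm hi}=(K_a-\tau)_+$, and split $\hat f=f^{\rm lo}+f^{\rm hi}$ accordingly. Recall that $\|\hat\alpha\|_1\le3m$.

*Step 1: the high part vanishes on new data.* Since $K_a^{\rm hi}\le K_a^2/\tau$,
$$P|f^{\rm hi}|\le3mv/\tau\to0. \tag{6}$$

*Step 2: an atom memorizes at most $(1+o(1))M$ points.* The set $\{K_a>\tau\}$ is a $k$-dimensional ball of squared radius $O(\log k)$. Its probability is at most $p_0=(C\log k/k)^{k/2}$, so $mp_0=e^{-(1-o(1))(k/2)\log k}$.

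Condition on the row supplying the center and take a union bound. The probability that some sample atom exceeds $\tau$ at $R$ other sample points is at most $md(mp_0)^R$. For $R=\lceil(1+\eta)M\rceil$ this tends to zero. Hence
$$P_m|f^{\rm hi}|\le(1+o_P(1))(M/m)\|\hat\alpha\|_1. \tag{7}$$

*Step 3: the low part generalizes.* Consider all sums $\sum\alpha_aK_a^{\rm lo}$ with arbitrary centers and $\|\alpha\|_1\le3m$. By (3) and (F1) on the fine atoms, this class has Rademacher complexity at most
$$Cm\Big(\sqrt{\frac{vL}m}+\frac{\tau L}m+\frac k{m^2}\Big)\to0.$$
The loss $H_\Lambda$ is 1-Lipschitz. Symmetrization and contraction (Ledoux & Talagrand, 1991), together with (6), give
$$\mathcal R_\Lambda^*\le\mathcal R_\Lambda(\pi(\hat f))\le\mathcal R_\Lambda(\hat f)\le P_mH_\Lambda(y-f^{\rm lo})+o_P(1). \tag{8}$$

*Step 4: comparison.* Let $g(x_A)\in[-1,1]$ minimize $\mathcal R_\Lambda$. Choose $g_m$ by Lemma 3 so that $(\lambda+M/m)\|g_m\|_{\mathbf K}\to0$. Put $\Lambda_m=\lambda m/2M$.

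First suppose $\Lambda<2$. After rescaling, $\hat\alpha$ minimizes
$$\frac{\|y-\mathbf K\alpha\|_m^2}{2\Lambda_m}+\frac Mm\|\alpha\|_1,$$
where the first term is read as a constraint if $\Lambda_m=0$. By (7) and Definition 1, the minimum is at least $(1-o_P(1))P_mH_{\Lambda_m}(y-f^{\rm lo})$.

For an upper bound, use the fitted vector $g_m+r$, where $r$ is $y-g_m$ soft-thresholded at $\Lambda_m$. By (4), the minimum is at most $P_mH_{\Lambda_m}(y-g_m)+o_P(1)$. Since $|H_{\Lambda_m}-H_\Lambda|\le|\Lambda_m-\Lambda|/2$, we conclude that
$$P_mH_\Lambda(y-f^{\rm lo})\le\mathcal R_\Lambda^*+o_P(1). \tag{9}$$
For $\lambda=0$, these two bounds and (8) also give the limit of $(M/m)\|\hat\alpha\|_1$.

If $\Lambda=2$, then (7) bounds the minimum in (1) below by $(4-o_P(1))P_mH_2(y-f^{\rm lo})$. The competitor $g_m$ bounds it above by $P\varepsilon^2+o_P(1)=4\mathcal R_2^*+o_P(1)$. So (9) holds again.

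Together, (8) and (9) prove convergence of the risk. If $g$ is unique, then for each $\delta>0$ the least conditional excess risk at distance at least $\delta$ from $g(x_A)$ is a fixed, almost everywhere positive function of $x_A$. Thus $\pi(\hat f)\to g$ in measure, and in $L^2$ by boundedness. ∎

*Proof of Theorem 3.* We have $P|\hat f|\le c_1^k\|\hat\alpha\|_1$. Comparison with zero in (1), together with (4), gives $\|\hat\alpha\|_1\le\min\{1/\lambda,(1+\Delta)m/M\}$. ∎

### 4.3. Proof of Theorem 1

Here $mv\ge m^{\delta_0}$, so $1/m\le\omega=o(v)=o(c_1^k)$. We call a probability *overwhelming* if it is $1-O(m^{-C})$ for every $C$.

**Lemma 4.** *Let $w(x,y)$ satisfy $\mathbb E[w^2|x]\le\varsigma^2$, with each moment of $w$ bounded uniformly in $m$. For fixed $\eta>0$, with overwhelming probability all atoms satisfy*
$$|(P_m-P)(wK_a)|\le\Big(\varsigma\sqrt{PK_a^2/v}+\eta\Big)\omega,\qquad|(P_m-P)(w(K_a-K_{a^\circ}))|\le\eta\omega.$$
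*The failure probability depends on $w$ only through these moment bounds.*

*Proof.* Truncate $w$ at $B=m^{\delta_0/4}$. With overwhelming probability this leaves the sample values unchanged, and it changes the means by $o(\omega)$. Note that $BL/m=o(\omega)$. Write
$$K_a=K_{a^\circ}+(K_{a^\bullet}-K_{a^\circ})+(K_a-K_{a^\bullet}).$$
For the first term, apply (F1) with $\xi=(1+\eta')L$ for small $\eta'>0$ and take a union bound. This gives the main term. The second term ranges over $e^{O(L)}$ functions with second moment $O(v/k^4)$, so (F1) with $\xi=CL$ bounds its contribution by $o(\omega)$. The third contributes $O(Bk/m^2)=o(\omega)$. ∎

Call a sample atom *extreme* if $|P_m(\varepsilon K_a)|\ge(1-\eta)\sigma\omega$.

**Lemma 5.** *For sufficiently small fixed $\eta$, with probability tending to one:*

*(i) extreme atoms with different feature sets share at most $bk/2$ features;*

*(ii) each feature set carries $O(\log m)$ extreme atoms.*

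*Proof.* (i) Consider coarse atoms $a,a'$ with $|S\setminus S'|=\ell$, where $1\le\ell\le(1-b/2)k$. There are at most $e^{(1+\ell/k+o(1))L}$ such pairs. By (2), $P(K_aK_{a'})\le c_2^{k-\ell}c_1^{2\ell}\le v(1-b)^\ell$.

By Lemma 4, if they are the roundings of two extreme atoms, then $|P_m\varepsilon(K_a\pm K_{a'})|\ge2(1-2\eta)\sigma\omega$ for one of the signs. By (F1), this has probability at most
$$4\exp\Big(-\frac{(2-o(1))(1-2\eta)^2L}{1+(1-b)^\ell}\Big).$$
Considering $\ell\le\sqrt k$ and $\ell>\sqrt k$ separately shows that, for large $k$,
$$\frac2{1+(1-b)^\ell}\ge1+\frac\ell k+\frac b3.$$
A union bound proves (i).

(ii) By Lemma 4, an extreme atom has $\prod_{j\in S}c_2(x_{tj})\ge v/2$. For given $(t,S)$ and any $q>0$, this has probability at most $2^q\big(\int(c_2(u)/c_2)^qd\nu\big)^k$. The integral tends to zero as $q\to\infty$, so a large constant $q$ makes the bound at most $m^{-2}$.

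The rows are independent. Hence the probability that some $S$ has $R$ such rows is at most $dm^{-R}$. Take $R=\lceil2L/\log m\rceil$. ∎

**Step 1: the fitted values.** Put $\mathcal N=\omega\|\cdot\|_{\mathbf K}$, $\Gamma=\lambda/2\omega$ and $\phi=(1-\Gamma/\sigma)_+$. The vector $\hat z=\mathbf K\hat\alpha$ minimizes $\|y-z\|_m^2+2\Gamma\mathcal N(z)$. By (5),
$$\mathcal N(\hat z)=\omega\|\hat\alpha\|_1\le\mathcal N(y)\le1+\Delta. \tag{10}$$

Apply Lemma 3 to $f_\rho$, so that $(\lambda+\omega)\|g_m\|_{\mathbf K}\to0$. Set $r=y-g_m$ and $z=g_m+\phi r$. Then $\|r-\varepsilon\|_m\to0$. Since $\Gamma\phi=\phi(1-\phi)\sigma$, (5) gives
$$\mathcal N(z)\le\phi\sigma+o_P(1),\qquad\Gamma\mathcal N(z)\le\phi(1-\phi)\sigma^2+o_P(1).$$
The first-order condition for $\hat z$ is
$$\|\hat z-z\|_m^2+\Gamma\big(\mathcal N(\hat z)-\mathcal N(z)\big)\le(1-\phi)\langle r,\hat z-z\rangle_m. \tag{11}$$
Lemma 4 gives $\langle\varepsilon,\hat z\rangle_m\le\sigma\mathcal N(\hat z)+o_P(1)$, while $\langle\varepsilon,z\rangle_m=\phi\sigma^2+o_P(1)$. Since $(1-\phi)\sigma\le\Gamma$, inequality (11) yields $\|\hat z-z\|_m\to0$.

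If $\Gamma>0$, dividing (11) by $\Gamma$ gives $\mathcal N(\hat z)\le\mathcal N(z)+o_P(1)$. If $\Gamma=0$, then $\hat z=z$. Combining these bounds,
$$\|\hat z-f_\rho-\phi\varepsilon\|_m\to0,\qquad\omega\|\hat\alpha\|_1=\phi\sigma+o_P(1). \tag{12}$$
This proves the second assertion of the theorem.

Call $a$ *good* if $\operatorname{sign}(\hat\alpha_a)P_m(\varepsilon K_a)\ge(1-\eta)\sigma\omega$, and *bad* otherwise. The terms $\hat\alpha_aP_m(\varepsilon K_a)$ sum to $\phi\sigma^2+o_P(1)$, and each is at most $(\sigma+o_P(1))\omega|\hat\alpha_a|$. By (12), for every fixed $\eta$,
$$\omega\|\hat\alpha_{\rm bad}\|_1\to0. \tag{13}$$
By (10), this also holds in expectation on $\Omega$.

**Step 2: the coefficients are spread out.** Let $\alpha^\sharp$ be $\hat\alpha$ soft-thresholded at $\tau=\sqrt k/(m\omega)$. We claim that
$$\omega\|\alpha^\sharp_{\rm good}\|_1\to0. \tag{14}$$
We adapt the divergence calculation for the degrees of freedom of the Lasso (Zou et al., 2007; Tibshirani & Taylor, 2012).

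Fix the features in $\Omega$. The vector $\hat z$ is continuous in $y$, and $\hat\alpha$ is the least-norm point of the polytope $\{\alpha:\mathbf K\alpha=\hat z,\ \|\alpha\|_1\le\|\hat z\|_{\mathbf K}\}$. A nonempty polytope varies continuously with the right-hand sides of its constraints (Hoffman, 1952). So $\hat\alpha$ is continuous in $y$.

Let $E$ be the support of $\hat\alpha$. Optimality gives $\operatorname{sign}\hat\alpha_E\perp\ker\mathbf K_E$, and the tie rule then gives $\hat\alpha_E\perp\ker\mathbf K_E$. Thus, for all $\lambda\ge0$,
$$\hat\alpha_E=\mathbf K_E^+y-\tfrac{m\lambda}2(\mathbf K_E^T\mathbf K_E)^+\operatorname{sign}\hat\alpha_E.$$
Consequently $V(y)=\mathbf K\alpha^\sharp$ is continuous with finitely many affine pieces, and hence Lipschitz. Its Jacobian is almost everywhere $\mathbf K_ED\mathbf K_E^+$, where $D$ is the diagonal indicator of $|\hat\alpha_a|>\tau$. Since $\mathbf K_E^+\mathbf K_E$ is an orthogonal projection,
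$$\operatorname{div}V=\operatorname{tr}(D\mathbf K_E^+\mathbf K_E)\le\operatorname{tr}D\le\|\hat\alpha\|_1/\tau.$$
Integration by parts in $y$ and (10) give
$$\mathbb E\big[\mathbf 1_\Omega\langle\zeta,V\rangle_m\big]=\tfrac1m\mathbb E\big[\mathbf 1_\Omega\operatorname{div}V\big]\le C/\sqrt k. \tag{15}$$

Next we show that good atoms correlate with the score. Integration by parts gives $\mathbb E[\zeta|x]=0$ and $\mathbb E[\zeta\varepsilon|x]=1$. Hence $w=(1+h)\varepsilon-h\sigma^2\zeta$ has $\mathbb E[w^2|x]\le\sigma^2(1+Ch^2)$. For a small fixed $h>0$, Lemma 4 gives $|P_m(wK_a)|\le(1+h/3)\sigma\omega$.

Fix $\eta\le h/12$ small enough for Lemma 5. Every good atom then satisfies $\operatorname{sign}(\hat\alpha_a)P_m(\zeta K_a)\ge\omega/2\sigma$. Lemma 4 also gives $|P_m(\zeta K_a)|\le C\omega$ for all atoms. So, with overwhelming probability,
$$\langle\zeta,V\rangle_m\ge\frac\omega{2\sigma}\|\alpha^\sharp_{\rm good}\|_1-C\omega\|\hat\alpha_{\rm bad}\|_1.$$
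The exceptional event contributes $o(1)$ to the expectations, because $\|\hat\alpha\|_1\le3m$ and $P\zeta^2\le C$. Now (13) and (15) prove (14).

**Step 3: the estimator lies near a small deterministic set.** Write $\hat\alpha=\alpha'+\alpha''$ with $\alpha'=\hat\alpha_{\rm bad}+\alpha^\sharp_{\rm good}$. There is a deterministic $\delta_m\to0$ such that, with probability tending to one, $\omega\|\alpha'\|_1\le\delta_m$ and $\omega\|\alpha''\|_1\le2$. The vector $\alpha''$ is supported on extreme atoms and bounded by $\tau$.

Split $K_a=K_a^\le+K_a^>$, where $K_a^\le$ collects the Hoeffding components involving at most $bk/2$ features. The component on $T\subset S$ has squared norm
$$PK_a^2\prod_{j\in T}b_j\prod_{j\in S\setminus T}(1-b_j),\qquad b_j=1-\frac{c_1(u_j)^2}{c_2(u_j)}\ge b.$$
Chernoff's bound gives $\|K_a^\le\|_\rho^2\le ve^{-bk/8}$. By Lemma 5(i), the functions $K_a^>$ of extreme atoms with different feature sets are orthogonal. By Lemma 5(ii),
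$$\Big\|\sum_a\alpha''_aK_a^>\Big\|_\rho^2\le v\sum_S\Big(\sum_t|\alpha''_{t,S}|\Big)^2\le Cv\tau\|\alpha''\|_1\log m\le\frac{C\sqrt k\log m}{L}\to0.$$

By (3), $\hat f$ is therefore within $o_P(1)$ of the absolutely convex hull of the functions $2\delta_mK_a/\omega$ and $4K_a^\le/\omega$, with $a$ ranging over fine atoms. These are $e^{O(L)}$ functions of squared norm $o(v/\omega^2)=o(m/L)$.

Fix $\delta\in(0,1)$. By (F3), there is a deterministic set $\mathcal G$ with $\log|\mathcal G|=o(m)$ such that, with probability tending to one, $\|\hat f-g\|_\rho\le\delta$ for some $g\in\mathcal G$.

**Step 4: excluding incorrect elements of $\mathcal G$.** For $g\in\mathcal G$, let $\mathcal F_g$ be the uniform closure of the finite sums $f=\sum\alpha_aK_a$, with arbitrary centers, such that
$$\omega\|\alpha\|_1\le\phi\sigma+\delta,\qquad\|f-g\|_\rho\le\delta.$$
This set is compact, and we discard $g$ if it is empty. Put $y'=f_\rho+\phi\varepsilon$, $e=(g-f_\rho)/\sigma$ and $G(g)=P\min(e^2/4,1)$. Define
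$$w=\begin{cases}(1-e^2/4)\varepsilon-\sigma e/2,&|e|\le2,\\-2\sigma/e,&|e|>2.\end{cases}$$
Both $w$ and $w(y'-g)$ are bounded by absolute constants. Direct calculation gives
$$\mathbb E[w^2|x]\le\sigma^2,\qquad P\,w(y'-g)\ge\sigma^2(\phi+G(g)).$$
By Lemma 4, with probability tending to one, every $f\in\mathcal F_g$ satisfies
$$\begin{aligned}P_m\,w(y'-f)&=P\,w(y'-f)+(P_m-P)(wy')-(P_m-P)(wf)\\&\ge\sigma^2(\phi+G(g))-\sigma\delta-\sigma(\phi\sigma+\delta)-o(1).\end{aligned}$$
Hence $Z_g=\min_{f\in\mathcal F_g}P_m|w(y'-f)|$ has $\mathbb EZ_g\ge\sigma^2G(g)-2\sigma\delta-o(1)$, uniformly in $g$.

Resampling one observation increases $mZ_g$ by at most the value of $|w(y'-f)|$ at the new point, where $f$ is the old minimizer. This value is at most $C+C|f-g|$, so its second moment is bounded. By (F4),
$$\mathbb P\big(Z_g<\sigma^2G(g)-4\sigma\delta\big)\le e^{-\delta^2m/C}.$$
A union bound gives $Z_g\ge\sigma^2G(g)-4\sigma\delta$ for all $g\in\mathcal G$, with probability tending to one.

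Take the $g$ supplied by Step 3. By (12), $\hat f\in\mathcal F_g$ and $Z_g\le C\|y'-\hat z\|_m\to0$. Thus $G(g)\le4\delta/\sigma+o_P(1)$, and so
$$\|\pi(\hat f)-f_\rho\|_\rho^2\le C\delta+o_P(1).$$
Since $\delta$ is arbitrary, Theorem 1 follows. ∎

## 5. Examples

The dictionary has $e^{\Theta(\log^2m)}$ elements, so we illustrate the theorems analytically. For features uniform on $[-\frac12,\frac12]$ and $\mu=0.1$, we have $c_1\approx0.251$ and $c_2\approx0.177$. The thresholds are $\beta_-\approx0.58$ and $\beta_+\approx0.72$.

**Skewed noise.** Let $y=f_\rho(x_A)+\varepsilon$ with $|f_\rho|\le\frac12$. Let $\varepsilon$ be an independent mixture of two bumps of shape $e^{-1/(1-u^2)}$ and half-width $0.01$, centered at $-\frac18$ and $\frac38$, with weights $\frac34$ and $\frac14$. Both assumptions hold. As $\beta$ increases, the limit of the interpolant is first $f_\rho$, then $f_\rho+\operatorname{med}(\varepsilon)\approx f_\rho-\frac18$, and finally zero.

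**Binary labels.** Let $y=\pm1$, with $f_\rho\ne0$ almost everywhere. In the middle range, minimizing the conditional Huber risk gives the limit
$$\operatorname{sign}(f_\rho)\max\Big\{|f_\rho|,\ 1-\Lambda\frac{1-|f_\rho|}{1+|f_\rho|}\Big\}.$$
The clipped interpolant thus converges to the Bayes classifier itself. Its excess squared risk tends to $P(1-|f_\rho|)^2$.

**SALSA.** The normalized Gram matrix of SALSA is the matrix $\Phi$ of Lemma 1. The calculation there, with symmetry, bounds each SALSA coefficient by 3 for any ridge parameter. At a new point, each kernel value differs from $\bar c$ by $O(N^{-1/2})$ in mean. The predictor is therefore within $O_P(m/\sqrt N)=o_P(1)$ of a constant in $L^1$. Under Assumption 1, SALSA learns no nonconstant target, whereas SSAM can do so whenever $\beta<\beta_+$.

## 6. Conclusion

The interaction order of SSAM determines which property of the conditional distribution it estimates. Two moments of the base kernel locate the transitions from mean to median and from median to zero. Between them, the penalty acts as a Huber cutoff. It remains open to describe the limit at $\beta=\beta_-$, to treat $n\le m^2$, and to remove Assumption 2 from Theorem 1.

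## References

Adamczak, R., Lecué, G., Shang, Z., and Strzelecka, M. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.

Barzilai, D. and Shamir, O. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

Boucheron, S., Lugosi, G., and Massart, P. Concentration inequalities using the entropy method. *Ann. Probab.*, 31, 2003.

Chinot, G., Löffler, M., and van de Geer, S. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.*, 50, 2022.

El Karoui, N. The spectrum of kernel random matrices. *Ann. Statist.*, 38, 2010.

Gannaz, I. Robust estimation and wavelet thresholding in partially linear models. *Stat. Comput.*, 17, 2007.

Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In *NeurIPS*, 2023.

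Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

Kandasamy, K. and Yu, Y. Additive approximations in high dimensional nonparametric regression via the SALSA. In *ICML*, 2016.

Koehler, F., Zhou, L., Sutherland, D. J., and Srebro, N. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. In *NeurIPS*, 2021.

Kur, G. and Bizeul, P. Minimum norm interpolation via the local theory of Banach spaces: The role of 2-uniform convexity. arXiv:2603.28956, 2026.

Kur, G. and Pathak, R. Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity. arXiv:2607.07694, 2026.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liang, T. and Rakhlin, A. Just interpolate: Kernel "ridgeless" regression can generalize. *Ann. Statist.*, 48, 2020.

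Liu, G., Chen, H., and Huang, H. Sparse shrunk additive models. In *ICML*, 2020.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

She, Y. and Owen, A. B. Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.*, 106, 2011.

Shi, L., Feng, Y., and Zhou, D.-X. Concentration estimates for learning with $\ell_1$-regularizer and data dependent hypothesis spaces. *Appl. Comput. Harmon. Anal.*, 31, 2011.

Shi, L., Huang, X., Feng, Y., and Suykens, J. A. K. Sparse kernel regression with coefficient-based $\ell_q$-regularization. *J. Mach. Learn. Res.*, 20, 2019.

Steinwart, I. On the influence of the kernel on the consistency of support vector machines. *J. Mach. Learn. Res.*, 2, 2001.

Tibshirani, R. J. and Taylor, J. Degrees of freedom in lasso problems. *Ann. Statist.*, 40, 2012.

von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 1965.

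Wang, G., Donhauser, K., and Yang, F. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In *AISTATS*, 2022.

Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.

Zou, H., Hastie, T., and Tibshirani, R. On the "degrees of freedom" of the lasso. *Ann. Statist.*, 35, 2007.
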